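\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,top=2.54cm,bottom=2.54cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,float,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\He}{\operatorname{He}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\textbf{Modal Dimension Reduction with Normal Predictors: A Polynomial-Time Estimator and Matching Statistical Query and Low-Degree Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal dimension reduction seeks a matrix $B_0$ such that the conditional mode of $Y$ given $X\in\R^p$ is $m(B_0^\top X)$. We ask how many observations are needed to compute $\Span(B_0)$ to a fixed accuracy when $p$ is large. The predictors are standard normal, the number $d$ of indices is fixed and known, and the unknown link $m$ is continuous with polynomial growth. The error density is smooth with a curved peak, and it may depend on all of $X$. Exhaustive search needs only $O(p)$ observations. For unimodal errors we define a \emph{modal exponent} $k^*$ from the level sets of $m$. When $k^*$ is finite, a polynomial-time estimator needs $p^{\max(1,k^*/2)}$ observations, up to logarithms. For worst-case errors we prove matching lower bounds, which are unconditional for $k^*\le2$ and otherwise hold for statistical query algorithms and low-degree tests. The exponent is $1$ for monotone single-index links. For $d\ge2$ it equals $r$ for almost every polynomial of degree $r\ge3$, and it is infinite for Baire-generic smooth links. In the last case the lower bounds exceed any given power of $p$ for a suitable error law. Without unimodality this happens whenever the modal value has no atoms, even for a linear link.

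\medskip
\noindent\textbf{Keywords:} sufficient dimension reduction; modal regression; outer product of gradients; statistical--computational gap.
\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X$ a vector of $p$ predictors. Sufficient dimension reduction replaces $X$ by a few linear combinations $B_0^\top X$. Preserving the law of $Y$ given $X$ leads to the central subspace \citep{Li1991,Cook1998}, and preserving its mean leads to the central mean subspace \citep{CookLi}. We study the reduction that preserves the mode,
\begin{equation}\label{model}
\operatorname{Mode}(Y\mid X)=m(B_0^\top X),
\end{equation}
where $B_0$ is $p\times d$ with orthonormal columns and $m$ is unknown. We call $\Span(B_0)$ the \emph{modal subspace}.

Standard estimators of the central mean subspace include principal Hessian directions \citep{Li1992} and the outer product of gradients (OPG) \citep{Xia}. Regression for the mode was developed by \citet{Lee}, \citet{YLL} and \citet{YaoLi}, and \citet{Rek} used a modal criterion for robust dimension reduction. \citet{LDG} proposed model \eqref{model} and a local modal OPG estimator. They observed that under skewed errors the mode can depend on directions that the mean does not, and their aim was a method for high-dimensional data. Their theory, however, keeps $p$ fixed and requires $nh_1^ph_2^5\to\infty$ for vanishing bandwidths $h_1,h_2$. It leaves open when the modal subspace can be found with a sample size and a running time that are polynomial in $p$.

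For normal predictors, two lines of work address related questions. The first assumes that the whole conditional law depends on a few indices. The cost of efficient estimation is then governed by the generative exponent \citep{DPLB} and the generative leap exponent \citep{DLB}; see \citet{LM} for spherical designs. For example, if $Y$ is a polynomial in the indices, a sample size nearly linear in $p$ suffices whatever the degree \citep{CM}. These exponents are attached to a complete joint law. Model \eqref{model} specifies one point of each conditional density, and its central subspace may be all of $\R^p$. The second line allows adversarial labels. \citet{DIKZ,DIKR} obtain bounds of the form $p^{O(k)}$ and $p^{\Omega(k)}$ from conditions on conditional moments of order $k$. The work closest to ours is \citet{DKKTZ}. For halfspaces with binary Massart noise, they relate the complexity of learning to mean-zero polynomials that have the sign of the halfspace.

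In this paper we determine the sample exponent of \eqref{model} link by link. We assume standard normal predictors, fixed and known $d$, a continuous link of polynomial growth, and smooth conditional densities with a curved peak. The accuracy is arbitrary but fixed. The results are as follows.
\begin{enumerate}
\item If computation is free, $O(p)$ observations always suffice.
\item For unimodal errors, a polynomial-time estimator needs $p^{\max(1,k^*/2)}$ observations up to logarithms, where $k^*=k^*(m)$ depends only on the level sets of $m$. For every integer $k\le k^*$ there is a unimodal error law under which statistical query algorithms and low-degree tests need about $p^{k/2}$ observations.
\item For $d\ge2$, almost every polynomial link of degree $r\ge3$ has $k^*=r$, and a generic smooth link has $k^*=\infty$. Even $m(z)=z_2+\tanh z_1$ has $k^*=\infty$.
\item If \eqref{model} refers only to a global mode, the lower bound holds for every $k$ and every link whose value has no atoms.
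\end{enumerate}
So the modal subspace is statistically cheap, but its computational cost depends on whether a level set of the link is algebraic. The computational lower bounds concern two standard restricted models, not all polynomial-time algorithms, and the hard error law depends on $k$.

We borrow sign-matching polynomials from \citet{DKKTZ}, products of unfolded Hermite tensors from \citet{DLB}, and the scheme of growing a subspace from \citet{DIKZ,DIKR}. Two steps are new. First, an estimator may pick up directions that only affect the errors and are oblique to $\Span(B_0)$. We show that conditioning on them never raises the degree required. Second, the constraints at a continuum of response levels must be met by one normalized, smooth, unimodal density with the prescribed mode. We construct this density.

Section 2 defines the exponent and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

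\section{Hermite modal outer-product method}

\subsection{The model and its exponent}

Write $Z=B_0^\top X$. Let $f(y\mid x)$ be the conditional density and $D(y,x)=\partial f(y\mid x)/\partial y$. If $f(\cdot\mid x)$ is unimodal, then $D(t,X)$ has the sign of $m(Z)-t$ at every level $t$. The model says almost nothing about its size. Hence a moment $E[D(t,X)q(Z)]$ is guaranteed to be informative when $q$ has mean zero and has the sign of $m-t$.

Let $\mu$ be a continuous function on a Euclidean space, and let $V$ be standard normal on that space. A polynomial $q$ \emph{matches $\mu$ at level $t$} if
\begin{equation}\label{match}
q\ne0,\qquad Eq(V)=0,\qquad q(v)\{\mu(v)-t\}\ge0\quad\text{for all }v.
\end{equation}
Let $\delta(\mu)$ be the least degree of a polynomial that matches $\mu$ at some level. Set $\delta(\mu)=\infty$ if there is none, or if $\mu$ is constant.

Directions are found in stages, so we also need the sections of $m$. For a subspace $S\subsetneq\R^d$ and $u\in S$, put $m_u(v)=m(u+v)$ for $v\in S^\perp$. The \emph{modal exponent} is
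\begin{equation}\label{exponent}
k^*(m)=\sup_{S\subsetneq\R^d}\ \essinf_{u\in S}\ \delta(m_u)\ \in\{1,2,\dots,\infty\},
\end{equation}
where the essential infimum refers to the standard normal law on $S$. Taking $S=\{0\}$ gives $k^*(m)\ge\delta(m)$, with equality when $d=1$.

\subsection{Methodology}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The projection onto a subspace $\cV$ is $\Pi_\cV$, and $\Pi_C$ is the projection onto $\Span(C)$. Let $\phi$ be the standard normal density, $\phi_h=h^{-1}\phi(\cdot/h)$, and $\He_j$ the monic Hermite polynomial of degree $j$.

The Hermite tensor $h_j(x)$ is the symmetric tensor with $\langle h_j(x),a^{\otimes j}\rangle=\He_j(a^\top x)/\sqrt{j!}$ for unit vectors $a$. For $\cV\subset\R^p$ put $h_j^\cV=(I-\Pi_\cV)^{\otimes j}h_j$, arranged as a $p\times p^{j-1}$ matrix. Orthogonality of the Hermite polynomials gives
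\begin{equation}\label{bessel}
E\langle M,h_j^\cV(X)\rangle^2\le\|M\|_F^2\qquad\text{for every }M,\text{ when }X\sim N(0,I_p).
\end{equation}

For an integer $N$, let $\cG_N(\cV)$ consist of the weights
\[
g(x,y)=\phi'(l(y-t))\cos(\omega^\top x)\qquad\text{and}\qquad g(x,y)=\phi'(l(y-t))\sin(\omega^\top x).
\]
Here $l\in\{1,\dots,N\}$, $t\in N^{-1}\mathbb Z\cap[-N,N]$, and $\omega$ runs over a $1/N$-net of the ball of radius $N$ in $\cV$. Throughout, a $1/N$-net of a ball of radius $R\ge1$ in $\cV$ is taken to have at most $(3NR)^{\dim\cV}$ points. Define
\[
T_{g,j}^\cV=E\{g(X,Y)\,h_j^\cV(X)\}.
\]
Since $|g|\le1$, \eqref{bessel} gives $\|T_{g,j}^\cV\|_F\le1$. Integration by parts gives
\begin{equation}\label{score}
E\{\phi'(l(Y-t))\mid X\}=-l^{-2}\int\phi_{1/l}(y-t)D(y,X)\,dy .
\end{equation}
Thus $T=T_{g,j}^\cV$ acts as an average $j$th-order gradient of the smoothed modal score, and $TT^\top$ is its outer product. Localization in $x$ takes place only inside $\cV$, so no $p$-dimensional kernel is needed.

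Fix an enumeration $\mu_1,\mu_2,\dots$ of the polynomials on $\R^d$ with rational coefficients.

\begin{algorithm}[H]
\caption{Hermite modal outer product}\label{alg}
\begin{algorithmic}[1]
\Require An i.i.d.\ sample of size $n$, the dimension $d$, an order $k$ and an integer $N$.
\State Form $2N+1$ disjoint blocks of size $n_0=\lfloor n/(2N+1)\rfloor$. Set $\cV_0=\{0\}$.
\For{$s=1,\dots,N$}
\State For each $g\in\cG_N(\cV_{s-1})$ and $1\le j\le k$, average $g\,h_j^{\cV_{s-1}}$ over blocks $2s-1$ and $2s$ separately, obtaining $\hat T$ and $\hat T'$.
\State Let $\cV_s$ be spanned by $\cV_{s-1}$ and the $N$ leading left singular vectors of each matrix $\hat T\hat T'^\top$.
\EndFor
\State On the last block, maximize the average $\hat Q(\mu,C)$ of $\phi_{1/N}(Y_i-\mu(C^\top X_i))$ over $\mu\in\{\mu_1,\dots,\mu_N\}$ and over $p\times d$ matrices $C$ whose columns lie in a $1/N$-net of the unit ball of $\cV_N$.\label{last}
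\Ensure $\hat\Pi=\Pi_{\hat C}$, where $(\hat\mu,\hat C)$ is a maximizer.
\end{algorithmic}
\end{algorithm}

The loop collects directions, including some that only affect the errors. Step \ref{last} removes those with the usual modal regression criterion \citep{YaoLi,FFS}. The dimension of $\cV_N$ and the sizes of all nets are bounded in terms of $N$ and $k$. For fixed $(d,k,N)$ and $n\ge p$, the algorithm therefore uses $O(np^k+p^3)$ arithmetic operations.

\section{Theoretical Properties}

A \emph{link} is a continuous function $m:\R^d\to\R$ of polynomial growth that is not invariant under translation along any direction. The last requirement makes $\Span(B_0)$ identifiable. Let $L\ge1$, and let $\lambda:\R^d\to(0,1]$ be measurable. In the following conditions $z=B_0^\top x$.

\medskip
(A1) $X\sim N(0,I_p)$, $B_0^\top B_0=I_d$, and $m$ is a link.

(A2) For every $x$, the function $D(\cdot,x)$ is bounded by $L$ and is $L$-Lipschitz.

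(A3) $\{m(z)-y\}D(y,x)\ge\lambda(z)\{m(z)-y\}^2\,\one\{|m(z)-y|<1/L\}$ for all $x,y$.

(A3$'$) $f(m(z)\mid x)-f(y\mid x)\ge\frac12\lambda(z)\min\{|m(z)-y|,1/L\}^2$ for all $x,y$.
\medskip

Condition (A3) says that the density is unimodal with a curved peak. It implies (A3$'$), which allows secondary modes. Both hold, with (A2), for $Y=m(Z)+\sigma(X)\varepsilon$ when $\varepsilon$ is an independent skew-normal error with mode zero and $\sigma$ is any measurable function between two positive constants.

Let $\cU_p=\cU_p(m,\lambda,L)$ be the set of laws that satisfy (A1)--(A3) for some $B_0$. Let $\cM_p\supset\cU_p$ be defined with (A3$'$) in place of (A3). The objects $d,m,\lambda,L$ stay fixed as $p$ grows.

\begin{theorem}\label{th:info}
For every link $m$, every $\lambda,L$ and every $\epsilon\in(0,1)$, there are $N$ and $C$ with the following property. Apply Step \ref{last} to the whole sample, with $\R^p$ in place of $\cV_N$. If $n\ge Cp$, then $P(\|\hat\Pi-\Pi_{B_0}\|>\epsilon)\le e^{-p}$ for every $P\in\cM_p$.
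\end{theorem}

This search takes time exponential in $p$. The next lemma shows that the loop of Algorithm \ref{alg} can replace it.

\begin{lemma}\label{lem:progress}
Fix a link $m$, and $\lambda,L$ and $\epsilon>0$. Suppose that either
\begin{enumerate}
\item[(i)] $\cC_p=\cU_p$ and $k$ is an integer with $k\ge k^*(m)$, or
\item[(ii)] $\cC_p=\cM_p$ and $k$ is sufficiently large in terms of $(m,\lambda,L,\epsilon)$.
\end{enumerate}
Then there are $c>0$ and $N_1$ such that, for all $N\ge N_1$, all $p$, all $P\in\cC_p$ and all subspaces $\cV$ with $\|(I-\Pi_\cV)B_0\|\ge\epsilon$,
\[
\max_{g\in\cG_N(\cV),\ 1\le j\le k}\|B_0^\top T_{g,j}^\cV\|_F\ge c .
\]
\end{lemma}

\begin{theorem}\label{th:upper}
Fix a link $m$, and $\lambda,L$ and $\epsilon\in(0,1)$. In either case of Lemma \ref{lem:progress}, for every sufficiently large fixed $N$, Algorithm \ref{alg} with
\[
n\ge p^{\max(1,k/2)}(\log p)^{k+3}
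\]
satisfies $\sup_{P\in\cC_p}P(\|\hat\Pi-\Pi_{B_0}\|>\epsilon)\to0$ as $p\to\infty$.
\end{theorem}

In case (i), one exponent serves all $\lambda$, $L$ and $\epsilon$. In case (ii) the exponent depends on them. We next show that neither statement can be improved in this respect.

A \emph{statistical query} (SQ) algorithm with sample size $n$ \citep{FGRVX} adaptively submits functions $\varphi(X,Y)\in[0,1]$. For each it receives $\pi=E\varphi$ up to an arbitrary error of at most $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$. A \emph{statistic of degree $r$} is a polynomial of degree at most $r$ in $X_1,\dots,X_n$ whose coefficients are arbitrary functions of $Y_1,\dots,Y_n$. Polylogarithmic degree is the usual proxy for polynomial time, and it covers the standard spectral tests \citep{Hopkins}.

\begin{theorem}\label{th:lower}
Let $m$ be a link and $k\ge1$ an integer. Suppose that either
\begin{enumerate}
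\item[(i)] $\cC_p=\cU_p$ and $k\le k^*(m)$, or
\item[(ii)] $\cC_p=\cM_p$ and the law of $m(Z)$ has no atoms.
\end{enumerate}
Then there are $\lambda$, $L$ and $c>0$ such that the following hold for all large $p$.
\begin{enumerate}
\item[(a)] Let an SQ algorithm make $Q\ge1$ queries with $n\le c\{p/\log(pQ)\}^{k/2}$. For some $P\in\cC_p$ and some admissible answers, its output satisfies $\|\hat\Pi-\Pi_{B_0}\|\le1/4$ with probability at most $1/p$.
\item[(b)] There are a prior on $\cC_p$, and a law $P_0$ under which $Y$ depends on fewer than $d$ coordinates of $X\sim N(0,I_p)$, with the following property. If $n\le c(p/r)^{k/2}$, every statistic $F$ of degree $r$ with $E_0F^2<\infty$ satisfies
\[
(E_1F-E_0F)^2\le c^{-1}n(r/p)^{k/2}\operatorname{Var}_0F,
\]
where $E_1$ averages over the prior.
\item[(c)] If $n\le cp$, no estimator has $P(\|\hat\Pi-\Pi_{B_0}\|\le1/4)\ge1/2$ for all $P\in\cC_p$.
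\end{enumerate}
The function $\lambda$ can be taken constant in case (ii), and also in case (i) when $k\le\delta(m)$.
\end{theorem}

The laws used in Theorem \ref{th:lower} also satisfy $Y\perp\!\!\!\perp X\mid B_0^\top X$. The bounds therefore persist when the modal subspace is known to be the central subspace. It remains to evaluate the exponent.

\begin{theorem}\label{th:values}
Let $m$ be a link.
\begin{enumerate}
\item[(a)] Let $d=1$. If $m$ is monotone, then $k^*(m)=1$. If $m$ takes each value at most $r$ times, then $k^*(m)\le r$. Moreover $k^*(\He_r)=r$.
\item[(b)] If $m=P_1/P_2$ for polynomials of degree at most $r$ with $P_2>0$, then $k^*(m)\le r$.
\item[(c)] Let $d\ge2$. If $m$ is a polynomial of degree $r$ and $m-t$ is irreducible over $\R$ for every real $t$, then $\delta(m)=k^*(m)=r$. For $r\ge3$, Lebesgue-almost every polynomial of degree $r$ is a link of this kind.
\item[(d)] Let $d\ge2$ and $m\in C^s$ for an integer $s\ge0$. Let $C_b^s$ be the Banach space of $C^s$ functions with bounded derivatives of orders $0,\dots,s$. For every $k$, the set of $g\in C_b^s$ such that $m+g$ is a link with $\delta(m+g)\ge k$ is open and dense. Hence $\delta(m+g)=k^*(m+g)=\infty$ for a residual set of $g$.
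\end{enumerate}
\end{theorem}

\section{Examples}

Take $m(z)=z_2+z_1^r$ with $r\ge2$ even. Each $m-t$ is monic of degree one in $z_2$, so it is irreducible and $k^*=r$. If the same $m$ is the conditional \emph{mean}, Stein's identity shows that $E(YX)$ gives the second direction and $E\{Y(XX^\top-I)\}$ gives the first. Moments of order two thus suffice for the mean, whatever $r$ is, while the mode can require order $r$.

For $m(z)=z_2+\tanh z_1$, a matching polynomial would vanish on the graph of $t-\tanh z_1$. Since $\tanh$ is not algebraic, $k^*=\infty$, although this link is Lipschitz, analytic and increasing in each index.

Table \ref{tab} lists the modal links of six simulation models of \citet{LDG}, up to additive constants. The number $c_0\ne0$ is the mode of their error. The exponents describe the worst unimodal errors for these links, not the particular error law that they simulate.

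\begin{table}[H]
\centering
\caption{Modal exponents of six simulation models.}\label{tab}
\medskip
\begin{tabular}{llc}
\toprule
Model & Modal link & $k^*$\\
\midrule
{[A1]} & linear in the single index $z_1+c_0z_2$ & $1$\\
{[A2]} & $2\sin(1.4z_1)+c_0(z_2+1)^2$ & $\infty$\\
{[A3]} & $z_1/\{0.5+(z_2+1.5)^2\}$ & $\le2$\\
{[A4]} & $z_1(z_2+1)$ & $\le2$\\
{[A5]} & $0.4z_1+3\sin(z_1z_2/4)$ & $\infty$\\
{[B3]} & $0.4z_1+3\sin(z_2/4)$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The finite entries follow from Theorem \ref{th:values}(a) and (b). For those links a nearly linear sample size suffices. For each of the other three links and each $t$, there are two possibilities. Either $m-t$ has one strict sign almost everywhere, or it changes sign infinitely often on each of infinitely many lines parallel to an axis. In the first case a mean-zero $q$ with $q(m-t)\ge0$ has constant sign, and in the second it vanishes on all those lines. Either way $q=0$.

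\section{Conclusion}

With normal predictors and smooth unimodal errors, the modal exponent gives the worst-case sample exponent for computing a modal subspace, as judged by SQ algorithms and low-degree tests. It is small for monotone single-index links and for rational links of low degree. It is generically infinite as soon as there are two indices, although $O(p)$ observations always contain enough information. In these computational models, a guarantee with a fixed power of $p$ must therefore restrict the link or restrict the errors further, for instance by fixing the curvature bound as in case (ii) of Theorem \ref{th:upper}.

Our constants come from compactness and may be very large, so Algorithm \ref{alg} establishes an exponent and is not yet a practical procedure. The hard densities have a shallow peak on a wide plateau. Two questions remain open: how fast the exponent grows as the curvature decreases when $k^*=\infty$, and what replaces \eqref{exponent} for non-normal predictors.

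\appendix
\section{Proofs of main results}

We use one consequence of the definition of a link twice.

\medskip\noindent
\textbf{Fact.} \emph{Let $0\preceq\Sigma\preceq I_d$ with $\Sigma\ne0$, and let $A\sim N(0,I-\Sigma)$ and $W\sim N(0,\Sigma)$ be independent. Then $m(A+W)$ is not almost surely a function of $A$.}

\medskip\noindent
Otherwise continuity gives $m(a+w)=m(a)$ for all $a$ in the range of $I-\Sigma$ and all $w$ in the range of $\Sigma$. These ranges together span $\R^d$, so $m$ would be invariant along the range of $\Sigma$.

\subsection*{Proof of Lemma \ref{lem:progress}}
\begin{proof}
Suppose that the lemma fails. Then for each $i$ there are $N\ge i$, a dimension, a law and a subspace $\cV$ for which the maximum is below $1/i$. In case (ii) we take $k=i$ in the $i$th example. Put
\[
A_i=B_0^\top\Pi_\cV X,\qquad W_i=B_0^\top(I-\Pi_\cV)X,\qquad \Sigma_i=B_0^\top(I-\Pi_\cV)B_0 .
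\]
The vectors $A_i$ and $W_i$ are independent and normal, with covariances $I-\Sigma_i$ and $\Sigma_i$, and $\|\Sigma_i\|\ge\epsilon^2$.

\emph{Step 1: a limit model.} The $L$-Lipschitz functions on $\R$ bounded by $L$ form a compact metric space under locally uniform convergence. Along a subsequence, therefore, $\Sigma_i\to\Sigma\ne0$ and
\[
\big(A_i,\,W_i,\,\lambda(A_i+W_i),\,D(\cdot,X)\big)\ \Longrightarrow\ (A,W,\lambda',D).
\]
Here $A$ and $W$ are as in the Fact. Put $Z=A+W$. The pair $(A_i+W_i,\lambda(A_i+W_i))$ has the same law for every $i$, so $\lambda'=\lambda(Z)$ almost surely.

Condition (A3) defines a closed set of triples $(z,\lambda',D)$, because its left side is continuous and its right side is lower semicontinuous. So does (A3$'$), whose left side is $\int_y^{m(z)}D(t)\,dt$. By the portmanteau theorem, the limit almost surely satisfies (A3) in case (i) and (A3$'$) in case (ii).

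\emph{Step 2: its moments vanish.} Fix $a,b\in\R^d$, $t\in\R$ and integers $l,j\ge1$, with $j\le k$ in case (i). With $\sigma_i^2=a^\top\Sigma_ia$,
\[
H_i:=\langle h_j^\cV(X),(B_0a)^{\otimes j}\rangle=\sigma_i^j\He_j(a^\top W_i/\sigma_i)/\sqrt{j!},
\]
which is a polynomial in $(W_i,\Sigma_i)$. We have $b^\top A_i=(\Pi_\cV B_0b)^\top X$ and $\|\Pi_\cV B_0b\|\le\|b\|$. Hence $g_i=\phi'(l(Y-t))\cos(b^\top A_i)$ is within $O(1/i)$ in $L^2$ of a member $g$ of $\cG_N(\cV)$. Since $|E(gH_i)|\le\|a\|^j\|B_0^\top T_{g,j}^\cV\|_F$, we get $E(g_iH_i)\to0$.

Apply \eqref{score}, pass to the limit by uniform integrability, and then let $l\to\infty$. With $\sigma^2=a^\top\Sigma a$, this gives
\[
E\big[D(t)\cos(b^\top A)\,\sigma^j\He_j(a^\top W/\sigma)\big]=0 .
\]
The same holds with the sine. As $a$ and $j$ vary, the last factors span the centered polynomials in $W$ of the permitted degrees. Uniqueness of Fourier transforms yields
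\begin{equation}\label{vanish}
E[D(t)q(W)\mid A]=E[q(W)]\,E[D(t)\mid A]\quad\text{almost surely}.
\end{equation}
This holds for all $q$ of degree at most $k$ in case (i), and for all polynomials in case (ii). Use a regular conditional law given $A$. By continuity in $t$ and linearity in $q$, one null set serves all $t$ and $q$.

\emph{Step 3: case (i).} Let $S=\ker\Sigma$, a proper subspace. Write $A=U+A'$ with $U\in S$ and $A'\in S^\perp$. Then $U,A',W$ are independent, $U$ is standard normal on $S$, $W$ is nondegenerate on $S^\perp$, and $A'+W$ is standard normal on $S^\perp$.

By \eqref{exponent}, $\delta(m_u)\le k$ for a set of $u$ of positive probability. By Fubini's theorem we can choose such a $u$ for which, for almost every $a'$, both \eqref{vanish} and (A3) hold conditionally on $A=u+a'$, with $W\sim N(0,\Sigma)$. Let $q$ have degree at most $k$ and match $m_u$ at level $t$. Put
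\[
\gamma(v)=|q(v)|\,\lambda(u+v)\,|m_u(v)-t|\,\one\{|m_u(v)-t|<1/L\}.
\]
Since $q$ takes both signs, $m_u$ attains $t$. It is also continuous and nonconstant, so $\gamma>0$ on a nonempty open set.

Conditionally on $A=u+a'$, (A3) and \eqref{match} give $D(t)q(a'+W)\ge\gamma(a'+W)$. This includes the points where $m_u=t$, because there $D(t)=0$ by continuity. Put $\bar q(a')=Eq(a'+W)$. Applying \eqref{vanish} to $q(a'+\cdot)$ gives
\[
0<E\gamma(a'+W)\le L\,|\bar q(a')|
\]
for almost every $a'$. The function $E\gamma(a'+W)$ is a Gaussian convolution, so it is continuous and positive everywhere. The inequalities therefore hold on the whole support of $A'$, which is a linear space. But $E\bar q(A')=Eq(A'+W)=0$, so $\bar q$ has a zero on that space. This is a contradiction.

\emph{Step 4: case (ii).} Polynomials are dense in $L^2$ of the law of $W$. So \eqref{vanish} shows that, almost surely, $E[D(t)\mid A,W]=E[D(t)\mid A]$ for all $t$. By (A3$'$), $m(A+W)$ is then the unique maximizer of $y\mapsto\int_0^yE[D(t)\mid A]\,dt$. This contradicts the Fact.
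\end{proof}

\subsection*{Proof of Theorem \ref{th:info}}

Write $Q(\mu,C)=E\phi_{1/N}(Y-\mu(C^\top X))$.

\begin{lemma}\label{lem:prune}
Given $m,\lambda,L$ and $\epsilon\in(0,1)$, there are $\epsilon_1>0$ and $N_2$ with the following property. Let $N\ge N_2$ and $P\in\cM_p$, and apply Step \ref{last} to a subspace $\cV$ with $\|(I-\Pi_\cV)B_0\|\le\epsilon_1$. If $|\hat Q-Q|\le1/N$ for all candidates, then $\|\hat\Pi-\Pi_{B_0}\|\le\epsilon$.
\end{lemma}

\begin{proof}
For a function $F$ put $\mathcal R(F)=E\{f(m(Z)\mid X)-f(F(X)\mid X)\}$. An $L$-Lipschitz density is bounded by $\sqrt L\le L$. So (A2) gives
\[
\mathcal R(F)\le L\,E\min\{|F(X)-m(Z)|,1\},\qquad |Q(\mu,C)-Ef(\mu(C^\top X)\mid X)|\le L/N .
\]
Let $\gamma>0$. Choose a rational polynomial $\mu$ with $E\min\{|\mu(Z)-m(Z)|,1\}\le\gamma/(2L)$. Some candidate $C$ has $\|C-B_0\|\le\epsilon_1+\sqrt d/N$, and $E\|C^\top X-Z\|^2\le d\|C-B_0\|^2$. If $\epsilon_1$ is small and $N$ is large, independently of $p$, then $(\mu,C)$ is a candidate with $\mathcal R\le\gamma$. The maximizer $\hat F=\hat\mu(\hat C^\top\cdot)$ then has $\mathcal R(\hat F)\le\gamma+2(L+1)/N\le2\gamma$.

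Now treat $\hat F$ as fixed. By (A3$'$),
\[
E\big[\lambda(Z)\min\{|\hat F(X)-m(Z)|,1/L\}^2\big]\le4\gamma .
\]
The variable $\lambda(Z)$ is positive and has a fixed law. Hence $E\min\{|\hat F(X)-m(Z)|,1\}\le\tau(\gamma)$, where $\tau$ depends only on $(\lambda,L)$ and $\tau(\gamma)\to0$ as $\gamma\to0$.

Put $\Sigma=B_0^\top(I-\hat\Pi)B_0$. Resampling $(I-\hat\Pi)X$ leaves $\hat F(X)$ unchanged, so
\[
E\min\{|m(A+W)-m(A+W')|,1\}\le2\tau(\gamma),
\]
where $A,W$ are as in the Fact and $W'$ is an independent copy of $W$. The left side is continuous in $\Sigma$ on the compact set $0\preceq\Sigma\preceq I$, and by the Fact it vanishes only at $\Sigma=0$. For small $\gamma$ we conclude that $\|(I-\hat\Pi)B_0\|=\|\Sigma\|^{1/2}\le\epsilon<1$. Thus $\hat\Pi$, whose rank is at most $d$, has rank $d$, and $\|\hat\Pi-\Pi_{B_0}\|=\|(I-\hat\Pi)B_0\|\le\epsilon$.
\end{proof}

\begin{proof}[Proof of the theorem]
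Take $\cV=\R^p$ and $N=N_2$. There are at most $N(3N)^{pd}$ candidates, and the summands of $\hat Q$ lie in $[0,N]$. By Hoeffding's inequality, the hypothesis of Lemma \ref{lem:prune} fails with probability at most $2N(3N)^{pd}e^{-2n/N^4}$. This is at most $e^{-p}$ when $n\ge Cp$ and $C$ is large.
\end{proof}

\subsection*{Proof of Theorem \ref{th:upper}}

We use Theorem I of \citet{Tropp}. For independent centered $d_1\times d_2$ matrices $S_i$, and $C_*=4(1+2\lceil\log(d_1+d_2)\rceil)$,
\[
\Big(E\Big\|\sum S_i\Big\|^2\Big)^{1/2}\le\Big(C_*\max\Big\{\Big\|\sum ES_iS_i^\top\Big\|,\Big\|\sum ES_i^\top S_i\Big\|\Big\}\Big)^{1/2}+C_*\big(E\max_i\|S_i\|^2\big)^{1/2}.
\]
We also use Gaussian hypercontractivity: for $a\ge2$, the $L^a$ norm of a vector-valued polynomial of degree $j$ is at most $(a-1)^{j/2}$ times its $L^2$ norm.

\begin{lemma}\label{lem:conc}
Fix $\cV$, a weight $|g|\le1$ and $j\le k$, and let $T=T_{g,j}^\cV$. If $n_0\ge p\ge3$, then
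\[
E\|\hat T\hat T'^\top-TT^\top\|^2\le C\Big(\frac{Kp}{n_0}+\frac{K^2p^{\max(2,k)}}{n_0^2}\Big),\qquad K=(\log p)^{k+2},
\]
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $\xi=gh_j^\cV-T$, with independent copies $\xi_i$, and put $\Xi=\hat T-T$ and $\Xi'=\hat T'-T$. Inequality \eqref{bessel} holds with $\xi$ in place of $h_j^\cV$. Let $M$ be a fixed matrix with $p^{j-1}$ columns and at most $p^k$ rows. Applying \eqref{bessel} to each coordinate gives, for unit vectors $w$ and $w'$,
\[
E\|M\xi^\top w\|^2\le\|M\|_F^2,\qquad E\|\xi M^\top w'\|^2\le p\|M\|^2,\qquad E\|h_j^\cV M^\top\|_F^2\le p\|M\|_F^2 .
\]
Also $\|\xi M^\top\|\le\|h_j^\cV M^\top\|_F+\|M\|_F$. Hypercontractivity with $a=2\log n_0$ therefore gives
\[
E\max_{i\le n_0}\|\xi_iM^\top\|^2\le C(\log n_0)^kp\|M\|_F^2 .
\]
Since $(\log n_0)^kp/n_0\le C(\log p)^k$, Tropp's inequality yields
\begin{equation}\label{tropp}
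E\|\Xi M^\top\|^2\le CK(\|M\|_F^2+p\|M\|^2)/n_0 .
\end{equation}
Taking $M=T$ gives $E\|\Xi T^\top\|^2\le CKp/n_0$. Taking $M=I$ gives $E\|\Xi\|^2\le CK(p^{j-1}+p)/n_0$. The same bounds hold for $\Xi'$. Finally, condition on $\Xi'$ and take $M=\Xi'$ in \eqref{tropp}. As $\|\Xi'\|_F^2\le p\|\Xi'\|^2$, we get $E\|\Xi\Xi'^\top\|^2\le CK^2p^{\max(2,k)}/n_0^2$. The lemma follows from $\hat T\hat T'^\top-TT^\top=\Xi T^\top+T\Xi'^\top+\Xi\Xi'^\top$.
\end{proof}

\begin{proof}[Proof of the theorem]
Take $\epsilon_1$ and $N_2$ from Lemma \ref{lem:prune}. Take $c$ and $N_1$, and in case (ii) also $k$, from Lemma \ref{lem:progress} applied with $\epsilon_1$. Fix $N\ge\max(N_1,N_2,12d/c^2)$.

Each round uses fresh data, and the numbers of matrices and of candidates are bounded independently of $p$. The bound in Lemma \ref{lem:conc} is $O(1/\log p)$. By the inequalities of Markov and Hoeffding, the following event has probability tending to one, uniformly over $\cC_p$: every matrix computed satisfies $\|\hat T\hat T'^\top-TT^\top\|\le1/N$, and every candidate satisfies $|\hat Q-Q|\le1/N$. We work on this event and write $\Pi_s=\Pi_{\cV_s}$.

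Suppose that $\|(I-\Pi_N)B_0\|>\epsilon_1$. The spaces are nested, so in every round $s$ Lemma \ref{lem:progress} provides a matrix $T=T_{g,j}^{\cV_{s-1}}$ with $\|B_0^\top T\|_F\ge c$. Since $\operatorname{tr}(TT^\top)\le1$, the $(N+1)$th singular value of $\hat T\hat T'^\top$ is at most $2/N$. Hence $\|(I-\Pi_s)\hat T\hat T'^\top\|\le2/N$, and so $\|(I-\Pi_s)T\|^2\le3/N$. Using $\Pi_{s-1}T=0$ and $\|T\|\le1$, we obtain
\[
c\le\|B_0^\top(\Pi_s-\Pi_{s-1})T\|_F+\|B_0^\top(I-\Pi_s)T\|_F\le\|(\Pi_s-\Pi_{s-1})B_0\|_F+\sqrt{3d/N}.
\]
The last term is at most $c/2$. The projections $\Pi_s-\Pi_{s-1}$ are mutually orthogonal, so $d=\|B_0\|_F^2\ge Nc^2/4\ge3d$, which is false. Thus $\|(I-\Pi_N)B_0\|\le\epsilon_1$, and Lemma \ref{lem:prune} applies.
\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}}

The main task is to build a conditional density that has a prescribed mode and hides it from all moments of order below $k$.

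\begin{lemma}\label{lem:hard}
Let $V\sim N(0,I_{d'})$ with $1\le d'\le d$, and let $\mu$ be continuous with polynomial growth. Suppose that either (i) $\mu$ is nonconstant and $\delta(\mu)\ge k$, or (ii) $\mu(V)$ has no atoms. Then there are $\eta\in(0,1]$ and densities $f(y\mid v)$ with the following properties, where $\bar f(y)=Ef(y\mid V)$ and where $L$ and $C$ depend only on $(d,k)$.
\begin{enumerate}
\item[(a)] Condition (A2) holds. With mode $\mu(v)$ and $\lambda=\eta/2$, (A3) holds in case (i) and (A3$'$) holds in case (ii).
\item[(b)] $E\{f(y\mid V)q(V)\}=0$ for every $y$ and every mean-zero polynomial $q$ of degree below $k$.
\item[(c)] $\bar f>0$ and $f(y\mid v)\le C(1+|\mu(v)|)^3\bar f(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(v)$ list an orthonormal basis of the mean-zero polynomials of degree below $k$. If $k=1$, then $H$ is empty and all inner products with it are zero. Put
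\[
\chi_0(v)=(1-\|v\|)_+,\qquad \Lambda(v)=\chi_0(v)\{E(\chi_0HH^\top)\}^{-1}H(v).
\]
Then $\Lambda$ is bounded, vanishes off the unit ball, and satisfies $E(H\Lambda^\top)=I$.

Let $\rho(s)=s^{-3}e^{-1/s}\one\{s>0\}$. This is a smooth density with mean one. It increases on $(0,1/3]$ and is comparable to $(1+s)^{-3}$ beyond that, so
\begin{equation}\label{rho}
\rho(s-a)\le C_\rho(1+a)^3\rho(s)\qquad(s\in\R,\ a\ge0).
\end{equation}
Let $R$ be the least integer with $R\ge\max_{\|v\|\le1}|\mu(v)|$ and
\begin{equation}\label{R}
(2C_\rho+1)\,\sup\|\Lambda\|\ E\big[(1+|\mu|)^3\|H\|\one\{|\mu|>R\}\big]\le1/8 .
\end{equation}
Fix a smooth $c_R:\R\to[0,1]$ that equals $1$ on $[-R-1,R+1]$ and vanishes off $[-R-2,R+2]$.

\emph{Step 1: the slope near the peak.} We construct $\Delta(t,v)$, smooth in $t$, such that for some constant $K$
\begin{equation}\label{Delta}
\begin{gathered}
|\Delta|+|\partial_t\Delta|\le K(1+|t-\mu|)^{-3},\qquad \Big|\int\Delta\,dt\Big|\le K(1+|\mu|)^{-1},\\
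E\{\Delta(t,V)H(V)\}=0\quad\text{for }|t|\le R+1 .
\end{gathered}
\end{equation}

In case (i), let $\psi(s)=se^{-s^2/2}$, $\chi_1(v)=e^{-\|v\|^{2k}}$ and $H_t=\psi(\mu-t)H$. Consider the exponential tilting problem of minimizing
\[
J_t(\theta)=E\{\theta^\top H_t+\chi_1\exp(\theta^\top H_t)\}.
\]
This function is smooth in $(t,\theta)$, and its Hessian in $\theta$ is positive definite. If $\theta\ne0$, then $-\theta^\top H$ does not match $\mu$ at $t$, so $\theta^\top H_t>0$ on a nonempty open set. Hence $J_t\to\infty$ along every ray. It has a unique minimizer $\theta(t)$, which is smooth in $t$ by the implicit function theorem. Define
\[
\Delta(t,v)=\psi(\mu-t)\big\{1+c_R(t)\chi_1\exp(\theta(t)^\top H_t)\big\}.
\]
The factor in braces and its $t$-derivative are bounded, because of $c_R$ and $\chi_1$. This gives the first bound in \eqref{Delta}. The second follows because $\psi$ is odd and $c_R$ has compact support. The moment condition is $\nabla J_t(\theta(t))=0$. Moreover,
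\begin{equation}\label{sign}
(\mu-t)\Delta\ge(\mu-t)^2e^{-(\mu-t)^2/2}.
\end{equation}

In case (ii), choose $h_0\in(0,1]$ such that $2h_0$ is less than the oscillation of $\mu$ on the open unit ball. Let $\zeta:\R\to[0,1]$ be smooth with zero set $[-h_0,h_0]$. Then $\Gamma_t=E\{\zeta(\mu-t)\chi_0HH^\top\}$ is positive definite for every $t$. Let $\kappa(s)=\exp\{-s^2/(1-s^2)\}\one\{|s|<1\}$, which is smooth and at most $(1-s^2)_+$. For $h\le h_0$ put
\[
F(t,v)=\kappa\Big(\frac{t-\mu}{h}\Big)-c_R(t)\,\zeta(\mu-t)\,\chi_0\,H^\top\Gamma_t^{-1}E\Big\{\kappa\Big(\frac{t-\mu(V)}{h}\Big)H(V)\Big\}.
\]
Since $\mu(V)$ has no atoms, the expectation tends to zero uniformly in $t$ as $h\to0$. Fix $h$ so that the second term of $F$ is at most $1/2$ in absolute value. That term vanishes when $|t-\mu|\le h$. Therefore
\begin{equation}\label{peak}
F(\mu,v)-F(y,v)\ge\tfrac12\min\{|y-\mu|,1\}^2,\qquad F(y,v)\ge-\tfrac12\one\{\|v\|\le1,\ |y|\le R+2\}.
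\end{equation}
Also $E(FH)=0$ for $|t|\le R+1$. So $\Delta=\partial_tF$ satisfies \eqref{Delta}, with $\int\Delta\,dt=0$.

\emph{Step 2: tails and normalization.} Define the following functions of $v$:
\[
\mu_-=\min(\mu,-R),\quad \mu_+=\max(\mu,R),\quad w=\mu_+-\mu_-+2,
\]
\[
a_0=\int\Delta\,dt,\quad a_1=\int(\mu-t)\Delta\,dt,\quad \alpha=\frac{1-\eta a_1-\eta a_0(\mu_+-\mu+1)}{w},\quad\beta=\alpha+\eta a_0 .
\]
By \eqref{Delta}, both $\alpha w$ and $\beta w$ equal $1+O(\eta)$, uniformly in $v$. Put
\[
D_1(t,v)=\eta\Delta(t,v)+\alpha\rho(\mu_--t)-\beta\rho(t-\mu_+).
\]
The choice of $\alpha$ and $\beta$ gives
\begin{equation}\label{norm}
\int D_1\,dt=0,\qquad-\int tD_1\,dt=\int(\mu-t)D_1\,dt=1\qquad\text{for every }v.
\end{equation}
Now set
\[
e(t)=E\{D_1(t,V)H(V)\},\qquad D(t,v)=D_1(t,v)-e(t)^\top\Lambda(v).
\]
Then $E(DH)=0$ for every $t$. By \eqref{norm} and $EH=0$, we have $\int e\,dt=\int te\,dt=0$. So $D$ also satisfies \eqref{norm}.

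We must check that the correction is too small to change any sign. Put
\[
w_0=2R+2\le w,\qquad b(t)=\rho(|t|-R)/w_0,\qquad f_0(y)=\int_{|y|}^\infty b(t)\,dt .
\]
For $|t|\le R$ we have $e(t)=0$. For $t>R$, using $EH=0$,
\[
e(t)=\eta E(\Delta H)-E\big[\{\beta\rho(t-\mu_+)-b(t)\}H\big].
\]
The first term vanishes for $t\le R+1$. For $t\ge R+1$,
\[
|\Delta|\le K(1+|\mu|)^3(1+t)^{-3}\le K'(1+|\mu|)^3b(t),
\]
so the first term is $O(\eta)b(t)$. On $\{|\mu|\le R\}$ the expression in braces equals $(\beta w-1)b(t)=O(\eta)b(t)$. On $\{|\mu|>R\}$, once $0\le\beta w\le2$, its absolute value is at most $(2C_\rho+1)(1+|\mu|)^3b(t)$ by \eqref{rho}. The range $t<-R$ is symmetric. In view of \eqref{R}, every sufficiently small $\eta$ satisfies
\begin{equation}\label{eta}
\begin{gathered}
|e(t)^\top\Lambda(v)|\le b(t)/4,\qquad \alpha w,\ \beta w\in[\tfrac12,2],\qquad \eta\le f_0(R+2)/4,\\
\eta(|\Delta|+|\partial_t\Delta|)\le w_0^{-2},\qquad \eta|\Delta|\le(1+|\mu|)^3b(t)\ \text{ for }|t|\ge R+1 .
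\end{gathered}
\end{equation}
Take the largest $\eta\in\{1,1/2,1/3,\dots\}$ for which \eqref{eta} holds.

\emph{Step 3: verification.} Let $f(y\mid v)=\int_{-\infty}^yD(t,v)\,dt$. From \eqref{rho} and \eqref{eta},
\begin{equation}\label{env}
|D(t,v)|\le C(1+|\mu|)^3b(t)+w_0^{-2}\one\{|t|\le R+1\}.
\end{equation}
Together with \eqref{norm}, this shows that $f=O(y^{-2})$ in both tails. Integration by parts then gives $\int f\,dy=1$.

Put $G=D-\eta\Delta$. Off the unit ball $\Lambda=0$, so $(\mu-t)G\ge0$. On the unit ball $\mu_\pm=\pm R$, so $G=0$ for $|t|\le R$, and $-\operatorname{sgn}(t)G\ge b/2-b/4$ for $|t|>R$. Thus $(\mu-t)G\ge0$ everywhere.

In case (i), \eqref{sign} now gives (A3) with $\lambda=\eta/2$, because $e^{-1/2}>1/2$. So $f$ is unimodal and nonnegative, and $f\ge f_0/4$ for $\|v\|\le1$.

In case (ii), $f=\eta F+\int_{-\infty}^yG\,dt$ and $\int G\,dt=0$. The second term of $f$ is nonnegative, is maximal at $y=\mu$, and is at least $f_0/4$ for $\|v\|\le1$. By \eqref{peak} and \eqref{eta}, $f$ is nonnegative, satisfies (A3$'$), and is at least $f_0/8$ for $\|v\|\le1$.

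In both cases $D_1$ and $\partial_tD_1$ are bounded by an absolute constant. Hence (A2) holds with $L=L(d,k)$, which completes (a). Integrating $E(DH)=0$ gives (b). For (c), integrate \eqref{env} over the tail on the side of $y$. Since $f_0(y)\ge w_0^{-1}\int_1^\infty\rho$ for $|y|\le R+1$, this gives $f\le C(1+|\mu|)^3f_0$. Finally, $\bar f\ge P(\|V\|\le1)f_0/8$.
\end{proof}

The rest of the proof follows the correlation method of \citet{FGRVX} and \citet{DKS} and the usual low-degree calculation. We give the details for completeness.

\begin{proof}[Proof of the theorem]
\emph{The family.} In case (ii), or if $k\le\delta(m)$, take $S=\{0\}$. Otherwise take $S$ such that $\delta(m_u)\ge k$ for almost every $u$. Let $d'=\dim S^\perp$, and rotate the argument of $m$ so that $z=(u,v)$.

Whenever $m_u$ satisfies the relevant hypothesis of Lemma \ref{lem:hard}, let $f(y\mid u,v)$ be the density constructed there, and put $\lambda(z)=\eta(u)/2$. For all other $u$, put $f(y\mid u,v)=\phi(y-m(z))$ and $\lambda(z)=1/5$. For almost all of these other $u$ the section $m_u$ is constant, so parts (b) and (c) of the lemma hold trivially.

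These choices are Borel in $u$. Indeed, when $S\ne\{0\}$ the first set of $u$ is open, by the openness argument in the proof of Theorem \ref{th:values}(d). On that set $\theta(t)$ is the unique minimizer of a function continuous in $(u,t,\theta)$, and $R$ and $1/\eta$ are the least integers satisfying Borel conditions. When $S=\{0\}$, $\lambda$ is constant.

Write $X=(U,X')$ with $U\in\R^{d-d'}$. For a matrix $\Theta$ with $d'$ orthonormal columns, let $P_\Theta$ have conditional density $f(y\mid U,\Theta^\top X')$. Then $P_\Theta\in\cC_p$. Let $P_0$ have conditional density $\bar f(y\mid U)$, and put $\ell_\Theta=dP_\Theta/dP_0-1$. By Lemma \ref{lem:hard}(c), $\nu=E_0\ell_\Theta^2$ is finite and does not depend on $p$ or $\Theta$. By Lemma \ref{lem:hard}(b),
\[
\ell_\Theta=\sum_{j\ge k}\langle c_j(U,Y),h_j(\Theta^\top X')\rangle,\qquad\sum_{j\ge k}E_0\|c_j\|_F^2=\nu,
\]
for symmetric tensors $c_j$. Under $P_0$, $X'$ is independent of $(U,Y)$. Hence
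\begin{equation}\label{corr}
|E_0(\ell_\Theta\ell_{\Theta'})|=\Big|\sum_{j\ge k}E_0\langle c_j,(\Theta^\top\Theta')^{\otimes j}c_j\rangle\Big|\le\nu\|\Theta^\top\Theta'\|^k .
\end{equation}

Let $\Theta$ and $\Theta'$ be independent and uniform, with $p\ge2d$. Each entry of $\Theta^\top\Theta'$ is distributed as a coordinate of a uniform unit vector, so
\begin{equation}\label{overlap}
P(\|\Theta^\top\Theta'\|>s)\le2d^2\exp\{-ps^2/(4d^2)\}.
\end{equation}
By a union bound, for each $M\ge2$ there are $M$ frames with pairwise $\|\Theta^\top\Theta'\|\le s=C\sqrt{(\log M)/p}$. If $s\le1/2$, the corresponding projections $\Pi_{B_0}$ are at least $\sqrt{1-s^2}>1/2$ apart. Any $\hat\Pi$ is then within $1/4$ of at most one of them.

(a) Take $M=\lceil p(4n\nu Q+1)\rceil$. Since $n\le p^{k/2}$, we have $\log M\le C\log(pQ)$. For small $c$ it follows that $s\le1/2$ and $n\nu s^k\le1/4$.

Consider a query $\varphi$ with means $\pi_0$ and $\pi_\Theta$. Call $\Theta$ \emph{exposed} if $\pi_0$ is not an admissible answer under $P_\Theta$. In that case
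\[
\operatorname{Var}_0\varphi\le\pi_0(1-\pi_0)\le\pi_\Theta(1-\pi_\Theta)+|\pi_\Theta-\pi_0|<2n(\pi_\Theta-\pi_0)^2 .
\]
Also $\pi_\Theta-\pi_0=E_0\{(\varphi-\pi_0)\ell_\Theta\}$, so $\operatorname{Var}_0\varphi>0$. Suppose that $J$ frames are exposed. By \eqref{corr}, the Gram matrix of their functions $\ell_\Theta$ has norm at most $\nu(1+Js^k)$. Summing the display over these frames gives $J\le2n\nu(1+Js^k)$, and so $J\le4n\nu$.

Let the oracle answer $\pi_0$ whenever that is admissible, and $\pi_\Theta$ otherwise. Fix the internal randomness of the algorithm and run it with the answers $\pi_0$. At most $4n\nu Q$ frames are exposed during this run. All other frames produce the same output, which is accurate for at most one of them. The success probability, averaged over the frames, is therefore at most $(4n\nu Q+1)/M\le1/p$.

(b) Let $\Theta$ be uniform. Then
\[
E_1F-E_0F=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}E_0\Big[(F-E_0F)\,E_\Theta\prod_{i\in I}\ell_\Theta(X_i,Y_i)\Big].
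\]
Since $E_0(\ell_\Theta\mid U,Y)=0$, the products for distinct sets $I$ are orthogonal. For the same reason the terms with $|I|>r$ vanish, because each monomial of $F$ omits some $X_i'$ with $i\in I$. By \eqref{overlap}, $E\|\Theta^\top\Theta'\|^a\le(Ca/p)^{a/2}$ for $a\ge1$. The Cauchy--Schwarz inequality and \eqref{corr} give
\[
(E_1F-E_0F)^2\le\operatorname{Var}_0F\sum_{j=1}^r(n\nu)^jE\|\Theta^\top\Theta'\|^{kj}\le\operatorname{Var}_0F\sum_{j\ge1}\{C'n(r/p)^{k/2}\}^j .
\]
The claim follows when $c\le1/(2C')$.

(c) Take $M=\lceil e^{c_1p}\rceil$, with $c_1$ so small that $s\le1/2$. The Kullback--Leibler divergence of $P_\Theta^n$ from $P_0^n$ is at most $n\nu$. By Fano's inequality, the average success probability is at most $(n\nu+\log2)/\log M$. This is below $1/2$ for small $c$ and large $p$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:values}}
\begin{proof}
(a) If $m$ is monotone, one of $\pm z$ matches it at level $m(0)$.

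Suppose that $m$ takes each value at most $r$ times. Let $\mathcal Q_t$ be the set of polynomials of degree at most $r$ with $Eq^2=1$ and $q(m-t)\ge0$. It is nonempty: take a multiple of the product of $z-z_i$ over the sign changes $z_i$ of $m-t$. Let $I_+$ be the set of $t$ for which some $q\in\mathcal Q_t$ has $Eq\ge0$, and define $I_-$ with $Eq\le0$. These sets cover $\R$, and they are closed by compactness. As $t\to-\infty$, every limit point of elements of $\mathcal Q_t$ is nonnegative and nonzero, so $I_+\ne\emptyset$. Likewise $I_-\ne\emptyset$. Since $\R$ is connected, some $t$ lies in both sets. A convex combination of two elements of $\mathcal Q_t$ then has mean zero. It is nonzero, because $q(m-t)$ is nonnegative and not identically zero for each of them. So $k^*(m)\le r$.

Now let $q$ have degree below $r$ and match $\He_r$ at $t$. Let $x_1,\dots,x_r$ be the roots of $\He_r$. If $t=0$, then $q$ vanishes at each $x_i$. If $t\ne0$, the values $q(x_i)$ have the same weak sign. Gauss--Hermite quadrature writes $Eq=0$ as a positive combination of them, so again they all vanish. Hence $q=0$, a contradiction.

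(b) For each proper $S$, the set of $u$ for which $m_u$ is nonconstant is open, and it is nonempty because $m$ is a link. For such $u$, take $t=EP_1(u+V)/EP_2(u+V)$. Then $(P_1-tP_2)(u+\cdot)$ matches $m_u$ at $t$.

(c) We use a divisibility argument in the style of \citet{MP}. Suppose that an irreducible polynomial $P$ changes sign on an open ball, and that $qP\ge0$ on that ball. We claim that $P$ divides $q$. Take the last coordinate axis parallel to a segment in the ball on which $P$ changes sign. Then $P$ changes sign on all nearby parallel segments, and on each of them $P$ and $q$ have a common zero. If $P$ and $q$ were coprime, Gauss's lemma would give a nonzero polynomial in the first $d-1$ variables in the ideal that they generate. It would vanish on an open set, which is impossible.

Let $q$ match $m$ at $t$. Since $q$ takes both signs and $m-t$ vanishes only on a null set, $m-t$ changes sign. So $m-t$ divides $q$, and $\delta(m)\ge r$. Part (b) gives $k^*(m)\le r$.

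For the last assertion, let $n_j=\binom{d+j}{d}$. Products of factors of degrees $a,b\ge1$ with $a+b=r$ form a semialgebraic set of dimension at most $n_a+n_b-1$. The second differences of $n_j$ are at least $1$ when $d\ge2$, so
\[
n_r-(n_a+n_b-1)\ge ab\ge r-1\ge2 .
\]
Adding an arbitrary constant raises the dimension by at most one, which leaves a null set. The polynomials with an invariant direction form a set of dimension at most $d-1+\binom{d-1+r}{r}<n_r$, which is also null.

(d) \emph{Openness.} Let $\mu_i\to\mu$ locally uniformly, and let $q_i$ match $\mu_i$ at $t_i$, with $\deg q_i<k$ and $Eq_i^2=1$. Pass to a subsequence along which $q_i\to q$ and $t_i\to t\in[-\infty,\infty]$. If $t$ were infinite, $q$ would have constant sign, mean zero and norm one, which is impossible. So $q$ matches $\mu$ at $t$. Hence the nonconstant functions with $\delta\ge k$ form an open set. By compactness of the unit sphere, having no invariant direction is also an open condition.

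\emph{Density.} By the same compactness, there is a ball $\mathcal B$ on which every nonzero mean-zero polynomial of degree below $k$ takes both signs. Let $\chi$ be a smooth, compactly supported function equal to one on $\mathcal B$. Given $m_1=m+g$, approximate it in $C^s$ on the support of $\chi$ by a polynomial $P$. After a further small perturbation, $P$ has degree $r\ge\max(k,3)$ and belongs to the set of full measure in (c). Then $m_2=m_1+\chi(P-m_1)$ is as close to $m_1$ in $C_b^s$ as we wish, and $m_2=P$ on $\mathcal B$.

An invariant direction of $m_2$ would be one of $P$, so $m_2$ is a link. If a polynomial $q$ of degree below $k$ matched $m_2$ at $t$, then $P-t$ would change sign on $\mathcal B$ and would divide $q$. This is impossible because $r\ge k$. Thus $\delta(m_2)\ge k$. Intersecting over $k$ gives the residual set.
\end{proof}

\end{document}
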